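# On the Feedback Sum-Rate Capacity of the Two-User Poisson Multiple Access Channel with a Weak User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without feedback, the sum-rate capacity of the peak-limited two-user Poisson multiple access channel may be attained with the weaker user silent. We determine when noiseless feedback makes this user useful, both for a receiver with dead time, sampled at most once per dead time, and for the perfect receiver. With positive background radiation, feedback increases the sum-rate capacity if and only if the smaller peak power exceeds a positive threshold, which is located by a closed-form test. Up to the threshold, the feedback sum-rate capacity equals the capacity of the stronger user. For positive background we also find the exact slope of the feedback capacity region at each single-user corner. Without background radiation, feedback always helps. For positive dead time and background, the Cover–Leung region and the directed-information region of any fixed order show no gain at all just above the threshold.

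**Key Words:** Poisson channel, multiple access, feedback, dead time, dependence balance

## I. Introduction

Weak optical signals are usually detected by counting photons, and the Poisson channel is the standard model of such links. For a single user, feedback does not increase its capacity [1], [2]. Lapidoth and Shamai [3] analyzed the Poisson multiple access channel (MAC) without feedback. Aisha, Lai, Liang and Shamai [4] found that with unequal peak powers the weaker user may have to be silent at the sum-rate capacity. Jiang, Gong, Wang and Xu [5] established the same phenomenon for a sampled receiver with dead time.

Feedback can enlarge the capacity region of a MAC [6]. The feedback region is known for Willems' class [7], where the Cover–Leung region [8] is tight, and for the Gaussian MAC [9]. In general one has Kramer's multi-letter formula [10], the cut-set bound [11] and the dependence balance bounds [12], [13]. Kosut, Effros and Langberg [14] give sufficient conditions for a sum-rate gain. For the symmetric Poisson MAC without background radiation, Bross and Lapidoth [15] and Venkataramanan and Pradhan [16] obtained rates beyond the Cover–Leung region.

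These works do not decide what feedback does to the silent user of [4], [5]. This user could help by sending light together with the strong user. But while it is silent it knows no more about the strong user's message than the receiver does, and transmitting in order to learn more lowers the sum rate.

In this paper, we determine exactly when this investment pays. To our knowledge, this gives the first necessary and sufficient condition for a feedback gain on the Poisson MAC, and the first exact value of its feedback sum-rate capacity on an open set of parameters. We do not determine the exact value above the threshold.

The main step is a new coding scheme. The weak user switches on very rarely, for a long block. The strong user runs a sequential likelihood-ratio test against the receiver and changes its duty cycle while it stays ahead. It compensates for its false alarms exactly, so the test costs nothing when the weak user is off. The scheme attains the dependence balance constraint of Hekstra and Willems [12] to first order. Its analysis borrows code trees from [10] and the rare-symbol expansion from capacity per unit cost [17]. A new divergence inequality then shows that the cut-set bound matches it.

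Section II gives the model. Section III contains the capacity results, and Section IV compares them with known inner bounds. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the model of [5]. User $m\in\{1,2\}$ sends a photon rate $\Lambda_m(t)\in[0,A_m]$, where $0<A_m<\infty$. The background rate is $\Lambda_0\ge0$. The receiver has dead time $\tau>0$ and sampling interval $T_s\ge\tau$. A sample $Z$ equals $1$ if a photon arrived during the preceding $\tau$ seconds, and $0$ otherwise. The rates of several transmitters of one user simply add, so the multiple-transmitter case is covered by summing their peak powers.

We add feedback: both users learn each sample before the next window begins. Messages are independent, the error criterion is average error, and rates are in nats per sample. Let $\mathcal R$ be the feedback capacity region. Let $C_{FB}$ and $C_{NF}$ be the sum-rate capacities with and without feedback.

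The probability of $Z=0$ is $e^{-\Lambda_0\tau}\prod_m e^{-\int\Lambda_m}$, and the $m$th factor is a convex combination of $1$ and $e^{-A_m\tau}$. Hence private on-off randomization simulates any waveform, and this randomness can be fixed without increasing the average error. We may therefore take binary inputs $X_1,X_2$, with

$$p_{ij}=\mathbb P(Z=1\mid X_1=i,X_2=j)=1-e^{-\tau\lambda_{ij}},\qquad \lambda_{ij}=\Lambda_0+iA_1+jA_2 .$$

We use three known facts about finite memoryless MACs.

- *No feedback* [11]. For independent inputs, the pairs with sum $I(X_1,X_2;Z)$ and with $R_2=I(X_2;Z)$ or $R_2=I(X_2;Z|X_1)$ are achievable. The largest such sum is $C_{NF}$.
- *Cut-set bound* [11]. Each pair in $\mathcal R$ satisfies $R_1\le I(X_1;Z|X_2)$, $R_2\le I(X_2;Z|X_1)$ and $R_1+R_2\le I(X_1,X_2;Z)$ for some joint input law.
- *Cover–Leung bound* [8]. We have $C_{FB}\ge C_{CL}$, where $C_{CL}$ is the maximum over Markov chains $X_1-U-X_2$ of
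$$\min\{I(X_1;Z|X_2,U)+I(X_2;Z|X_1,U),\ I(X_1,X_2;Z)\}.$$

Let $h_b$ be the binary entropy, $D(\cdot\|\cdot)$ the binary divergence, and $\operatorname{logit}x=\ln\frac{x}{1-x}$. For a duty cycle $\nu$ of user 1, write $\nu(1)=\nu$, $\nu(0)=1-\nu$, and

$$\hat p_j(\nu)=\sum_i\nu(i)p_{ij},\qquad I_j(\nu)=\sum_i\nu(i)D(p_{ij}\|\hat p_j(\nu)).$$

For every $r\in(0,1)$,

$$\sum_i\nu(i)D(p_{ij}\|r)=I_j(\nu)+D(\hat p_j(\nu)\|r).\tag{1}$$

Let $\mu\in(0,1)$ maximize $I_0$. Then $C_1=I_0(\mu)$ is the capacity of user 1 alone, and $q=\hat p_0(\mu)$ satisfies

$$D(p_{00}\|q)=D(p_{10}\|q)=C_1,\qquad \operatorname{logit}q=-\frac{h_b(p_{10})-h_b(p_{00})}{p_{10}-p_{00}}.\tag{2}$$

## III. Feedback Capacity for Two Users

### A. The Single-User Corner

In this subsection $\Lambda_0>0$, and either user may be the stronger. Suppose that user 2 is rarely on, and that user 1 has duty cycle $\nu$ on those occasions. Define

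$$f(\nu)=\sum_i\nu(i)D(p_{i1}\|p_{i0}),\qquad g(\nu)=D(\hat p_1(\nu)\|q),$$

$$\ell(\nu)=C_1-I_1(\nu),\qquad d(\nu)=\sum_i\nu(i)D(p_{i1}\|q)-C_1=g(\nu)-\ell(\nu).$$

Here $f$ and $g$ are the rates at which user 1 and the receiver, respectively, gather evidence that user 2 is on. The function $d$ is the change in the sum rate per slot in which user 2 is on.

**Lemma 1.** *The functions $g$ and $\ell$ are nonnegative and strictly convex. The function $f$ is affine, positive and nonincreasing, and $d$ is affine with $d(1)>0$. Moreover $f(\mu)>g(\mu)$, and*

$$\mathcal N=\{\nu\in[0,1]:f(\nu)\ge g(\nu)\}=[\nu_*,\nu^*],\qquad 0\le\nu_*<\mu<\nu^*<1 .$$

*Proof:* See Appendix A-A.

The condition $f\ge g$ is the first-order form of the dependence balance constraint $I(X_2;Z|X_1)\ge I(X_2;Z)$ of [12]. Every duty cycle that it allows can be realized.

**Proposition 1.** *Let $\nu\in\mathcal N$ and $\delta>0$. For all sufficiently small $\epsilon>0$, the region $\mathcal R$ contains two pairs whose sums are within $\delta\epsilon$ of $C_1+\epsilon d(\nu)$, and whose rates $R_2$ are within $\delta\epsilon$ of $\epsilon g(\nu)$ and $\epsilon f(\nu)$, respectively. Only user 1 needs the feedback.*

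*Proof:* See Appendix A-B.

The cut-set bound also allows duty cycles outside $\mathcal N$. The next lemma shows that on this channel they add nothing.

**Lemma 2.** *We have $\ell'(\nu^*)\ge0$. The ratio $\ell/f$ is nonincreasing on $[0,\nu_*]$ and nondecreasing on $[\nu^*,1]$.*

*Proof:* See Appendix A-C.

**Theorem 1.** *Assume $\Lambda_0>0$. Put $\gamma=d/g$ where $d>0$, and $\gamma=d/f$ where $d\le0$. Then*

$$\sup_{(R_1,R_2)\in\mathcal R,\ R_2>0}\frac{R_1+R_2-C_1}{R_2}=\Gamma:=\sup_{\nu\in\mathcal N}\gamma(\nu).\tag{3}$$

*Consequently the boundary of $\mathcal R$ satisfies $R_1=C_1-(1-\Gamma)R_2+o(R_2)$ as $R_2\to0$.*

*Proof:* See Appendix A-D.

Exchanging the users gives the slope at the other corner.

### B. When Does Feedback Help?

From now on $A_2\le A_1$. Then $p_{00}<p_{01}\le p_{10}$, so $d(0)\le0$ by (2) and convexity. The zero of $d$ is

$$\nu_0=\frac{C_1-D(p_{01}\|q)}{D(p_{11}\|q)-D(p_{01}\|q)}\in[0,1).$$

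**Theorem 2.** *Assume $\Lambda_0>0$ and $A_2\le A_1$. If*

$$\nu_0>\mu\quad\text{and}\quad f(\nu_0)\le g(\nu_0),\tag{4}$$

*or equivalently $d(\nu^*)\le0$, then $C_{FB}=C_{NF}=C_1$. Otherwise $C_{FB}>C_{NF}$.*

*Proof:* See Appendix A-E.

The no-feedback test of [5, Proposition 2] activates user 2 when $d(\mu)>0$. Feedback replaces $\mu$ by $\nu^*$, and the resulting test is necessary as well as sufficient.

Let $C_1^{0}$ denote the value of $C_1$ at $\Lambda_0=0$, and put

$$\beta=\frac{A_1\tau}{e^{A_1\tau}-1},\qquad \kappa=\frac{C_1^{0}}{\beta\tau}.$$

**Theorem 3.** *Assume $\Lambda_0>0$ and $A_2\le A_1$. There is a threshold $A_{th}\in(0,A_1)$, depending on $A_1,\Lambda_0,\tau$, such that (4) holds if and only if $A_2\le A_{th}$. For fixed $A_1$ and $\tau$,*

$$A_{th}\sim\kappa\,\frac{\ln\ln(1/\Lambda_0)}{\ln(1/\Lambda_0)}\qquad(\Lambda_0\to0).$$

*Proof:* See Appendix A-F.

Without background radiation the threshold disappears, although the gain from a very weak user is tiny.

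**Theorem 4.** *Assume $\Lambda_0=0$ and fix $A_1$ and $\tau$.*

*(a) $C_{FB}>C_{NF}$ for every $A_2\in(0,A_1]$.*

*(b) For small $A_2$ we have $C_{NF}=C_1$, and*

$$\ln\frac1{C_{FB}-C_1}\sim\frac{\kappa}{A_2}\ln\frac1{A_2}\qquad(A_2\to0).$$

*Proof:* See Appendix A-G.

### C. The Perfect Receiver

The perfect receiver observes the whole counting process. Each $\Lambda_m(t)$ is then a predictable function of the message of user $m$ and of the past arrivals, and rates are in nats per second.

**Theorem 5.** *Theorems 1–3 and Theorem 4(a) hold for the perfect receiver, with $p_{ij}$ replaced by $\lambda_{ij}$ and with*

$$D(x\|y)=x\ln\frac xy-x+y,\qquad q=\frac1e\left(\frac{\lambda_{10}^{\lambda_{10}}}{\lambda_{00}^{\lambda_{00}}}\right)^{1/A_1},\qquad\kappa=\frac{A_1}{e}.$$

*Proof:* See Appendix A-H.

## IV. Comparison with Known Inner Bounds

A code tree of depth $n$ assigns an input to each output history of length less than $n$. The largest sum rate in the $n$th-order directed-information region of [10] is

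$$C^{(n)}=\frac1n\max I(V_1,V_2;Z^n),$$

where $V_1,V_2$ are independent random code trees. In particular, $C^{(1)}=C_{NF}$.

**Theorem 6.** *Fix $A_1$, $\Lambda_0>0$, $\tau>0$ and $n\ge1$. There is $\delta>0$ such that, for $A_{th}<A_2<A_{th}+\delta$,*

$$C_{CL}=C^{(n)}=C_1<C_{FB}.$$

*Proof:* See Appendix A-I.

Thus feedback activates users that are useless without it. Moreover, even for MACs with binary inputs and output, no fixed order of the multi-letter formula detects whether feedback helps.

## V. Numerical Results

Take $\tau=0.02$, $A_1=10$ and $\Lambda_0=0.001$, values also used in [5]. Then $\mu\approx0.378$ and $C_1\approx0.0708$. Test (4) gives the following rounded values.

| $A_2$ | $\nu_0$ | $f(\nu_0)$ | $g(\nu_0)$ | Feedback helps |
|---|---|---|---|---|
| 1.0 | 0.708 | 0.0348 | 0.0360 | no |
| 1.2 | 0.689 | 0.0458 | 0.0360 | yes |

The threshold is $A_{th}\approx1.02$. The no-feedback derivative $d(\mu)$ changes sign at $A_2\approx5.1$, about five times higher.

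## VI. Conclusion

We have determined when feedback increases the sum-rate capacity of the two-user Poisson MAC, for the sampled dead-time receiver and for the perfect receiver. With positive background radiation, the answer is a threshold on the weaker peak power, obtained from the exact corner slope of the feedback capacity region. The exact capacity above the threshold and the case of three or more users remain open.

## Appendix A: Proofs of the Main Results

### A. Proof of Lemma 1

The affinity and strict convexity statements follow from the definitions, as do $f>0$ and $g\ge0$. Switching a user on replaces $Z$ by its OR with an independent bit. Data processing therefore gives $I_1\le I_0\le C_1$ and $f(1)\le f(0)$. Since $q<p_{10}<p_{11}$, we have $d(1)>0$ and $f(1)<g(1)$. Next,

$$p_{01}p_{10}-p_{00}p_{11}=e^{-\Lambda_0\tau}(1-e^{-A_1\tau})(1-e^{-A_2\tau})>0.\tag{5}$$

So the log-sum inequality $f(\mu)\ge D(\hat p_1(\mu)\|\hat p_0(\mu))=g(\mu)$ is strict. The form of $\mathcal N$ follows because $f-g$ is strictly concave. ∎

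### B. Proof of Proposition 1

Write $P_j(z|x)$ for the channel law when $X_1=x$ and $X_2=j$, and $Q$ for the Bernoulli($q$) law. In a block of $n$ slots, user 2 repeats a single bit $B$, with $\mathbb P(B=1)=\epsilon$. Let $\mathbb P_j$ and $\mathbb E_j$ refer to $B=j$. In this proof $X_t$ is the input of user 1 in slot $t$.

*Step 1: The strategy of user 1.* Fix $1\le k<n$. Let $\nu_t=\mu$ for $t\le k$ and $\nu_t=\nu$ for $t>k$. Let $\hat P_t$ be the Bernoulli($\hat p_1(\nu_t)$) law, let $\alpha=\min\{\mu,1-\mu\}$, and put

$$S_t=\sum_{s\le t}\ln\frac{P_1(Z_s|X_s)\,Q(Z_s)}{P_0(Z_s|X_s)\,\hat P_s(Z_s)}.$$

Call user 1 *alert* in slot $t>k$ if $S_s\ge\ln(1/\alpha)$ for all $k\le s<t$. Summing over the input histories $x^{t-1}$ that make it alert, define

$$\pi_t(z^{t-1})=\sum_{\text{alert}}\ \prod_{s<t}\frac{\nu_s(x_s)P_0(z_s|x_s)}{Q(z_s)}=\sum_{\text{alert}}e^{-S_{t-1}}\prod_{s<t}\frac{\nu_s(x_s)P_1(z_s|x_s)}{\hat P_s(z_s)}.$$

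The last product is a probability distribution in $x^{t-1}$. Hence $\pi_t\le\alpha$ for every $z^{t-1}$.

User 1 draws $X_t$ with duty cycle $\mu$ if $t\le k$. For $t>k$ it uses duty cycle $\nu$ if it is alert, and otherwise

$$\frac{\mu-\pi_t\nu}{1-\pi_t}.$$

This number lies in $[0,1]$ because $\pi_t\le\alpha$. Drawing all random choices in advance gives a random code tree $V$, independent of $B$. Successive blocks form a finite memoryless MAC $(V,B)\to Z^n$, which we use without further feedback.

*Step 2: Under $\mathbb P_0$, the output has law $Q^n$.* Suppose that $Z^{t-1}\sim Q^{t-1}$. If $t>k$, a history that is alert in slot $t$ has used the duty cycles $\nu_s$ throughout. Thus $\pi_t=\mathbb P_0(\text{alert}\mid Z^{t-1})$, and so $\mathbb P_0(X_t=1|Z^{t-1})=\mu$. This identity is immediate for $t\le k$. Hence $Z^t\sim Q^t$, and induction applies.

*Step 3: Under $\mathbb P_1$, user 1 stays alert.* Until the test first fails, the pairs $(X_t,Z_t)$ can be coupled with independent pairs of laws $\nu_t(x)P_1(z|x)$. For those pairs the increments of $S_t$ have means $f(\nu_t)-g(\nu_t)\ge0$. Let $v$ bound their variances, and put $\sigma=f(\mu)-g(\mu)>0$. The mean of $S_t$ is at least $k\sigma$ for $t\ge k$. If $k\sigma>\ln(1/\alpha)$, Kolmogorov's maximal inequality bounds the probability of any failure by

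$$\xi=\frac{nv}{(k\sigma-\ln(1/\alpha))^2}.$$

Therefore $\rho_t=\mathbb P_1(X_t=1|Z^{t-1})$ satisfies $\mathbb E_1|\rho_t-\nu|\le\xi$ for $t>k$.

*Step 4: The rates.* Let $E_1$ be the divergence of the law of $Z^n$ from $Q^n$. Let $E_2$ be the divergence of the law of $(V,Z^n)$ from its law under $\mathbb P_0$. Step 2, equation (2) and the chain rule give

$$I(V,B;Z^n)=nC_1+\epsilon\sum_t\mathbb E_1d(\rho_t)-E_1,\tag{6}$$

$$I(B;Z^n)=\epsilon\sum_t\mathbb E_1g(\rho_t)-E_1,\qquad I(B;Z^n|V)=\epsilon\sum_t\mathbb E_1f(\rho_t)-E_2 .$$

Bounding divergence by $\chi^2$-divergence, and the latter slot by slot, gives

$$0\le E_1\le E_2\le\epsilon^2(1+\chi)^n,\qquad\chi=\max_i\frac{(p_{i1}-p_{i0})^2}{p_{i0}(1-p_{i0})}.$$

Let $K$ be a Lipschitz constant of $d,f,g$ on $[0,1]$. The two corner points of the block MAC, divided by $n$, have the stated sums and rates $R_2$ up to an error of at most

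$$\epsilon\left[K\Big(\frac kn+\xi\Big)+\frac{\epsilon(1+\chi)^n}{n}\right].\tag{7}$$

Take $k=\lceil n^{2/3}\rceil$, then $n$ large, and then $\epsilon$ small. ∎

### C. Proof of Lemma 2

By Lemma 3 in Appendix B, the minimizer of $\ell$ lies in $\mathcal N$. Hence $\ell'\ge0$ on $[\nu^*,1]$. Since $f$ is positive and nonincreasing, $\ell/f$ is nondecreasing there.

Let $0\le\nu<\nu_*$. Concavity gives $(f-g)'(\nu)>0$, so $g'(\nu)<0$, which means $\hat p_1(\nu)<q$. Using $I_1'=D(p_{11}\|\hat p_1)-D(p_{01}\|\hat p_1)$, we obtain

$$\ell+(1-\nu)\ell'=D(p_{10}\|q)-D(p_{11}\|\hat p_1(\nu))<0.$$

Also $f+(1-\nu)f'=f(1)>0$. Therefore

$$(1-\nu)(\ell'f-\ell f')=f\,[\ell+(1-\nu)\ell']-\ell\,[f+(1-\nu)f']<0.\qquad∎$$

### D. Proof of Theorem 1

**Converse part.** For a joint input law, put $\epsilon=\mathbb P(X_2=1)$ and $\nu=\mathbb P(X_1=1|X_2=1)$. As in (1), replacing a conditional output law by any reference law can only increase the average divergence. We use the following references:

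- $q$ and $\hat p_1(\nu)$, given $X_2=0$ and $X_2=1$;
- $p_{i0}$, given $X_1=i$;
- $q$, without conditioning.

By (2), these give

$$I(X_1;Z|X_2)\le C_1-\epsilon\ell(\nu),\quad I(X_2;Z|X_1)\le\epsilon f(\nu),\quad I(X_1,X_2;Z)\le C_1+\epsilon d(\nu).\tag{8}$$

Take a pair in $\mathcal R$ with $R_2>0$, and the law supplied by the cut-set bound. Put $u=\epsilon/R_2$, so that $u\ge1/f(\nu)$. The ratio in (3) is at most $\min\{ud(\nu),\,1-u\ell(\nu)\}$.

*Case 1: $\nu\in\mathcal N$ and $d(\nu)\le0$.* Then $ud\le d/f=\gamma(\nu)$.

*Case 2: $\nu\in\mathcal N$ and $d(\nu)>0$.* Averaging the two bounds with weights $\ell/g$ and $d/g$ gives $d/g=\gamma(\nu)$.

*Case 3: $\nu\notin\mathcal N$.* Let $\nu'$ be the nearest point of $\mathcal N$, so that $f(\nu')=g(\nu')$. By Lemma 2,

$$1-u\ell(\nu)\le1-\frac{\ell(\nu)}{f(\nu)}\le1-\frac{\ell(\nu')}{f(\nu')}=\gamma(\nu').$$

**Achievability part.** In Proposition 1, use the first pair if $d(\nu)>0$ and the second otherwise, and let $\delta\to0$.

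Finally, $\mathcal R$ is convex with corner $(C_1,0)$. So the supremum in (3) is the limit along the boundary as $R_2\to0$. ∎

### E. Proof of Theorem 2

The function $d$ is increasing, so $d(\nu^*)\le0$ means $\nu_0\ge\nu^*$. By Lemma 1 this is (4). Theorem 1 shows that $C_{FB}=C_1$ if and only if $d\le0$ on $\mathcal N$, that is, $d(\nu^*)\le0$. Since $C_1\le C_{NF}\le C_{FB}$, it remains to prove

$$C_{NF}>C_1\ \Longrightarrow\ C_{CL}>C_{NF}.\tag{9}$$

We do so for all $\Lambda_0\ge0$, by a perturbation in the spirit of [14].

If one input is constant, the sum rate is at most $C_1$, because $A_2\le A_1$. So the optimal duty cycles $(\mu_1,\mu_2)$ are interior. Let $\hat p=\mathbb P(Z=1)$ and $D_{ij}=D(p_{ij}\|\hat p)$. Along a perturbation $(e_{ij})$ of the joint input law with zero total mass, the derivative of $I(X_1,X_2;Z)$ is $\sum e_{ij}D_{ij}$.

This derivative vanishes in the directions of $\mu_1$ and $\mu_2$. If it also vanished for $e_{ij}=(-1)^{i+j}$, all the $D_{ij}$ would be equal. This is impossible, since $D(\cdot\|\hat p)$ is strictly convex and $p_{00}<p_{10}<p_{11}$.

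Let $U=\pm1$ be equiprobable, and use the duty cycles $\mu_1+U\delta$ and $\mu_2\pm U\delta$. The joint law changes by $\pm\delta^2(-1)^{i+j}$. For one choice of sign and small $\delta$, we get $I(X_1,X_2;Z)>C_{NF}$. At $\delta=0$, the other Cover–Leung term equals $C_{NF}+I(X_1;X_2|Z)$, which exceeds $C_{NF}$ by (5). Continuity proves (9). ∎

### F. Proof of Theorem 3

The capacity $C_{FB}$ is nondecreasing in $A_2$, and $C_1$ does not depend on $A_2$. So the values of $A_2$ with $d(\nu^*)\le0$ form an initial interval. The simple root $\nu^*$, and hence $d(\nu^*)$, is continuous in $A_2$. At $A_2=A_1$ we have $d(0)=0$, so $d(\nu^*)>0$.

Put $b=1-e^{-A_2\tau}$, so that $p_{i1}-p_{i0}=b(1-p_{i0})$. As $A_2\to0$, we have $g(\nu^*)=f(\nu^*)\to0$, and hence $\nu^*\to\mu$. Using $\ln x<x-1$ for $x\neq1$,

$$\frac{d(\nu^*)}b\to\sum_i\mu(i)(1-p_{i0})\ln\frac{p_{i0}(1-q)}{(1-p_{i0})q}<\sum_i\mu(i)\frac{p_{i0}-q}q=0.\tag{10}$$

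Thus $A_{th}\in(0,A_1)$ exists, and $d(\nu^*)=0$ at $A_2=A_{th}$.

At $\Lambda_0=0$, equation (2) gives $(1-p_{10})(\operatorname{logit}p_{10}-\operatorname{logit}q)=\beta$. Hence, if $b\to0$ and $\Lambda_0=o(b)$,

$$d(1)\sim\beta b,\qquad d(0)\sim-b\ln\frac1b,\qquad1-\nu_0\sim\frac\beta{\ln(1/b)}.\tag{11}$$

In particular, $\ell\to C_1^0$ uniformly on $[\nu_0,1]$.

Now put $L=\ln(1/\Lambda_0)$ and $A_2=a(\ln L)/L$, with $a>0$ fixed. Then $\ln(1/b)\sim\ln L$, $f(0)\sim bL$ and $f(1)\to0$. So

$$f(\nu_0)\to a\beta\tau,\qquad g(\nu_0)=\ell(\nu_0)\to C_1^0.$$

Thus (4) eventually holds if $a<\kappa$, and eventually fails if $a>\kappa$. ∎

### G. Proof of Theorem 4

Here $p_{00}=0$ and $p_{01}=b$. The functions $d$ and $\ell$ are still well defined, and the first and third bounds in (8) remain valid.

**Achievability part.** User 2 acts as in Appendix A-B. User 1 uses duty cycle $\mu$ until a count occurs in a slot in which it is off. It then stays on for the rest of the block.

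Under $\mathbb P_0$ this switch never happens, so (6) holds. Under $\mathbb P_1$, the expected number of slots with duty cycle $\mu$ is at most $1/((1-\mu)b)$. Hence

$$\sum_t\mathbb E_1d(\rho_t)\ge nd(1)-\frac{d(1)-d(0)}b.$$

Let $\Xi=\mathbb P_1(Z^n)/Q^n(Z^n)$ and $0<s\le1$. Jensen's inequality gives $\mathbb E_0\ln(1-\epsilon+\epsilon\Xi)\le0$. Together with $\ln(1+x)\le x^s/s$, this yields

$$E_1\le\epsilon\,\mathbb E_1\ln(1+\epsilon\Xi)\le\frac{\epsilon^{1+s}}s\,\mathbb E_0\Xi^{1+s}\le\frac{\epsilon^{1+s}}se^{nsM_s},$$

where $M_s=\max_i\frac1s\ln\sum_zP_1(z|i)^{1+s}Q(z)^{-s}$. The last step uses convexity to condition on $V$, and then sums slot by slot. Therefore

$$C_{FB}-C_1\ge\frac\epsilon n\left[nd(1)-\frac{d(1)-d(0)}b-\frac{(\epsilon e^{nM_s})^s}s\right].\tag{12}$$

This is positive for $s=1$, large $n$ and then small $\epsilon$. Together with (9), it proves (a).

For (b), fix $\delta>0$. By (2) and continuity of Rényi divergence, we can fix $s$ so that $M_s\le C_1+\delta$ for all small $b$. Take

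$$n=\left\lceil\frac{(1+\delta)\ln(1/b)}{\beta b}\right\rceil,\qquad\epsilon=e^{-n(C_1+\delta)}.$$

By (11), the bracket in (12) tends to infinity. So $\ln\frac1{C_{FB}-C_1}\le n(C_1+\delta)+\ln n$ for small $b$. Since $\delta$ is arbitrary, this proves one half of the asymptotic formula.

**Converse part.** Apply the cut-set bound to a pair with sum $C_{FB}>C_1$, and define $\epsilon,\nu$ as in (8). Then

$$\epsilon>0,\qquad\nu>\nu_0,\qquad R_2>\epsilon\ell(\nu),\qquad C_{FB}-C_1\le\epsilon d(1).$$

Use the references $\epsilon b$ and $p_{10}$, given $X_1=0$ and $X_1=1$. They give

$$R_2\le D(0\|\epsilon b)+\epsilon(1-\nu)D(b\|\epsilon b)+\epsilon D(p_{11}\|p_{10})\le\epsilon\Big[(1-\nu_0)\,b\ln\frac1\epsilon+O(b)\Big].$$

By (11), $\ln(1/\epsilon)\ge(C_1-o(1))\ln(1/b)/(\beta b)$. This is the other half.

Finally, independent inputs with sum rate above $C_1$ must have $\mu_1>\nu_0$, by (8). For small $b$, their sum rate is then at most $h_b(\nu_0)+h_b(b)$, which tends to $0$. This contradiction shows that $C_{NF}=C_1$ for small $A_2$. ∎

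### H. Proof of Theorem 5

*Step 1: The lemmas.* Let $\Lambda_0>0$. As $\tau\to0$, the functions $I_j,f,g,d,\ell$, divided by $\tau$, converge uniformly to their counterparts for the perfect receiver. The maximizers of $I_0$ and $I_1$ converge by strict concavity. So Lemma 3 and the inequalities $\ell\ge0$ and $f(1)\le f(0)$ pass to the limit. The rest of the proofs of Lemmas 1 and 2 is unchanged, with (5) replaced by $\lambda_{01}\lambda_{10}-\lambda_{00}\lambda_{11}=A_1A_2$.

*Step 2: Achievability.* The perfect receiver can imitate the sampled one with $T_s=\tau$. Take $\nu$ with $f(\nu)>g(\nu)$ in the limit, and put $n=\lceil T/\tau\rceil$ and $k=\lceil T^{2/3}/\tau\rceil$.

As $\tau\to0$, the constants $K,v,\chi$ are $O(\tau)$, while $\sigma/\tau$ and $\alpha$ have positive limits. So the error (7), divided by $\tau$, has upper limit at most $\epsilon[O(T^{-1/3})+\epsilon e^{O(T)}]$. Since the capacity region is closed, Proposition 1 follows. It extends to the endpoints of $\mathcal N$ by continuity.

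For $\Lambda_0=0$, take $s=1$ and $n=\lceil T/\tau\rceil$ in (12). In the limit the bracket is at least

$$Td(1)-\frac{d(1)-d(0)}{A_2}-\epsilon e^{O(T)}.$$

This is positive for large $T$ and then small $\epsilon$.

By [3], [4], $C_{NF}$ is the maximum of $\mathbb E\,D(\lambda_{X_1X_2}\|\mathbb E\lambda_{X_1X_2})$ over independent binary inputs. So (9) follows by applying its proof to the limits of the mutual informations divided by $\tau$.

*Step 3: Converse for $\Lambda_0>0$.* Let $\lambda(t)$ and $r(t)$ be bounded predictable intensities, with $r$ bounded away from zero. By the likelihood-ratio formula [18, Ch. VI], the divergence between the two laws of the counting process $Y^T$ is $\mathbb E\int_0^TD(\lambda(t)\|r(t))\,dt$, with expectation under the first law.

Consider a code with messages $W_1,W_2$. Draw $t$ uniformly from $[0,T]$, and then draw conditionally independent bits $X_m$ with means $\Lambda_m(t)/A_m$. For constants $r_0,r_1>0$, the intensity $r(t)=r_0+(r_1-r_0)\Lambda_2(t)/A_2$ depends only on $W_2$ and the past arrivals. Using it as the reference, joint convexity of $D$ gives

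$$\frac1TI(W_1;Y^T|W_2)\le\mathbb E\,D(\lambda_{X_1X_2}\|r_{X_2}).$$

The same argument bounds $I(W_2;Y^T|W_1)$ and, with a constant reference, $I(W_1,W_2;Y^T)$. Fano's inequality and a convergent subsequence of $(\epsilon,\nu)$ now bound $R_1$, $R_2$ and $R_1+R_2$ by the right sides of (8).

*Step 4: Conclusion.* Appendices A-D to A-F now apply. The limit in (10) becomes $\sum_i\mu(i)\ln(\lambda_{i0}/q)<0$. Relation (11) holds with $b=A_2$ and $\beta=1$, and the final two limits become $f(\nu_0)\to a$ and $g(\nu_0)\to A_1/e$. ∎

### I. Proof of Theorem 6

*Step 1: A supporting functional.* At $A_2=A_{th}$, both $d$ and $f-\ell$ vanish at $\nu^*$. There $d'>0$, while $(f-\ell)'\le0$ by Lemmas 1 and 2. Fix $\theta\in(0,1]$ so that

$$\psi=(1-\theta)d+\theta(f-\ell)$$

has zero derivative at $\nu^*$. By strict concavity, $\psi<0$ at every other point. Keep $\theta$ fixed as $A_2$ varies. For a joint input law $P$, define

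$$J(P)=(1-\theta)\,\mathbb E\,D(p_{X_1X_2}\|q)+\theta\,[I(X_1;Z|X_2)+I(X_2;Z|X_1)]-C_1 .$$

The derivation of (8) gives

$$J(P)\le\epsilon\psi(\nu)\le\Delta\epsilon,\tag{13}$$

where $\Delta=\max\{0,\max\psi\}$ tends to $0$ as $A_2\to A_{th}$.

*Step 2: Product laws.* If $P$ is a product law, the total slack in the first two bounds of (8) is

$$(1-\epsilon)D(\hat p_0(\nu)\|q)+\sum_i\nu(i)D\big(p_{i0}+\epsilon(p_{i1}-p_{i0})\,\|\,p_{i0}\big).$$

By Pinsker's inequality, this is at least

$$c_0[(1-\epsilon)(\nu-\mu)^2+\epsilon^2]\ge c_0\,\epsilon(\nu-\mu)^2,$$

with $c_0>0$ fixed near $A_{th}$. Since $\nu^*\ne\mu$, the function $\psi(\nu)-\theta c_0(\nu-\mu)^2$ is negative on all of $[0,1]$ at the threshold. So there is $\eta>0$ such that, for $A_2$ near $A_{th}$,

$$J(P)\le-\eta\epsilon\quad\text{for every product law }P.\tag{14}$$

Every Cover–Leung sum rate is at most $C_1+\mathbb E\,J(P_{X_1X_2|U})\le C_1$. Hence $C_{CL}=C_1$.

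*Step 3: Code trees.* Let $P_t$ be the law of the inputs in slot $t$ given $Z^{t-1}$. Let $\epsilon_t$ be the probability that user 2 is on in slot $t$. Independence gives $I(V_1,V_2;Z^n)\le I(V_1;Z^n|V_2)+I(V_2;Z^n|V_1)$. By the chain rule,

$$I(V_1,V_2;Z^n)\le nC_1+\sum_t\mathbb E\,J(P_t).$$

Condition on $Z^{t-1}$ and on the event that user 2 has been off so far. The likelihood then factorizes, so the two trees remain independent. Hence the expected total variation distance of $P_t$ from the product laws is at most $\sum_{s<t}\epsilon_s$.

All $p_{ij}$ stay in a compact subset of $(0,1)$, so $J$ is Lipschitz, uniformly for $A_2$ near $A_{th}$. Thus (14) gives, for some constant $K_0>0$,

$$\mathbb E\,J(P_t)\le-\eta\epsilon_t+K_0\sum_{s<t}\epsilon_s.$$

Choose $\zeta\in(0,1)$ with $K_0\zeta/(1-\zeta)=\eta/2$. Average this bound and (13), with weights $\zeta^t$ and $1-\zeta^t$. Summing over $t$,

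$$\sum_t\mathbb E\,J(P_t)\le\sum_t\epsilon_t\Big(\Delta-\frac{\eta\zeta^t}2\Big).$$

This is nonpositive once $\Delta\le\eta\zeta^n/2$, and then $C^{(n)}=C_1$. Theorems 2 and 3 give $C_{FB}>C_1$. ∎

## Appendix B: Auxiliary Lemma

**Lemma 3.** *Assume $\Lambda_0>0$. If $\mu'$ maximizes $I_1$, then $f(\mu')\ge g(\mu')$.*

*Proof:* We work with the probabilities of $Z=0$. Put $w_i=1-p_{i0}$ and $c=e^{-A_2\tau}$, and let $W$ be uniform on $[w_1,w_0]$. For $s\in[c,1]$, consider the binary channel whose probabilities of $Z=0$ are $sw_0$ and $sw_1$. Write $y_s=sz_s$ for its capacity-achieving probability of $Z=0$. As in (2),

$$\operatorname{logit}y_s=\mathbb E\operatorname{logit}(sW).\tag{15}$$

The map $u\mapsto\operatorname{logit}(se^u)$ is increasing and convex, and $\ln$ is concave. Hence

$$z_s\ge e^{\mathbb E\ln W}\ge\sqrt{w_0w_1}.\tag{16}$$

Note that $z_c=\sum_i\mu'(i)w_i$. Define

$$\Phi(s)=\sum_i\mu'(i)D(cw_i\|sw_i)-D(y_c\|y_s).$$

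Then $\Phi(c)=0$ and $\Phi(1)=f(\mu')-g(\mu')$. It suffices to show that $\Phi'\ge0$.

Put $G=\mathbb E(1-sW)^{-1}$ and $\Pi=(1-sw_0)(1-sw_1)$. Differentiating with the help of (15),

$$s\Phi'(s)=(s-c)\sum_i\frac{\mu'(i)w_i}{1-sw_i}-(y_s-y_c)G=(s-c)\frac{z_c-sw_0w_1}\Pi-(y_s-y_c)G.$$

By (15) and Jensen's inequality,

$$\frac{y_s(1-y_c)}{y_c(1-y_s)}\le\mathbb E\,\frac{s(1-cW)}{c(1-sW)}=1+\frac{s-c}c\,G.$$

This rearranges to $y_s-y_c\le(s-c)z_c(1-sz_s)G$. Also $G^2\le\mathbb E(1-sW)^{-2}=1/\Pi$. Substituting these two bounds and using (16),

$$\Phi'(s)\ge\frac{s-c}\Pi\,(z_cz_s-w_0w_1)\ge0.\qquad∎$$
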